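\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\osc}{\mathrm{osc}}

\begin{document}

\title{\bf How Much Centralized Information Does String Stability Need? Sampled-Data Platoons with Relative Measurements and Mismatched Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study platoons with mismatched disturbances in which the vehicles sample relative measurements at a fixed rate, exchange messages over an undirected topology of bounded degree, and share a bus carrying $m$ real numbers per sample. Two questions are addressed: (1) how large must $m$ be for $l_2$ weak string stability of the spacing, velocity and acceleration errors, and (2) how large is the best energy-to-peak gain when $m$ is smaller? Our lower bounds cover nonlinear, adaptive and heterogeneous controllers, provided that the bus content depends continuously on the disturbances or consists of $m$ bits. Our upper bounds use a linear periodic controller. With exact sensors, we prove that string stability is achievable if and only if the grounded Laplacian has $O(m)$ eigenvalues below some fixed positive level. For topologies of linear growth, we determine the optimal gain up to a constant factor. On a chain of $N$ vehicles with sensor noise level $\sigma\leq1$, it is of order $N^{1/2}$ without a bus and of order $1+(N/m)^{1/4}+(\sigma N)^{1/4}$ with one. For $\sigma>0$, a bus of width $\lceil1/\sigma\rceil$ therefore matches fully centralized control of the chain, up to a constant, at every length.
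\end{abstract}

\section{Introduction}\label{sec:intro}

A platoon controller is useful at scale only if its error bounds survive the addition of vehicles. This property, string stability, is hard to obtain when the spacing is constant and only relative quantities are measured.

For linear controllers the obstruction is classical \cite{seiler,barooah,middleton}, and it has counterparts in higher dimensions \cite{bamieh}. Farnam and Sarlette \cite{farnam} extended it to nonlinear sampled-data controllers with neighbor-to-neighbor messages, on a chain whose vehicles all use the same law. The standard remedies supply an absolute reference, either through drag on the velocity error \cite{knorn} or through many reference vehicles \cite{pirani}.

Another option is to share a few global signals. Song, Welikala, Antsaklis and Lin \cite{song} designed an adaptive backstepping controller against mismatched disturbances that is distributed except for two platoon-wide norms, which are supplied to every vehicle. Their target is $l_2$ weak string stability on every connected undirected topology. However, their gain conditions involve the smallest eigenvalue of the grounded Laplacian, which tends to zero on a chain. Their design thus raises the question of what two global scalars, or any given number of them, can achieve uniformly in the platoon length. The conclusion of \cite{farnam2} likewise leaves open what a communication bus could usefully transmit when only local distances are measured. Low-rank coordination \cite{madjidian} and macroscopic information \cite{mirabilio} have been used in particular designs, but we know of no lower bound for nonlinear platoon controllers that allows a bus with freely designed content.

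We answer this question for a fixed sampling period, relative measurements and undirected topologies of bounded degree. The error consists of spacing errors, velocity errors with respect to the leader, and accelerations. The contributions are the following.
\begin{enumerate}
\item With exact sensors, a bus of width $m$ permits $l_2$ weak string stability if and only if the grounded Laplacian eigenvalues satisfy $\lambda_{Cm+1}\geq1/C$ for some $C$ independent of $N$ (Theorem~\ref{th:iff}).
\item With exact sensors, the squared optimal gain equals a covering time of the topology, up to a constant times the logarithm of its doubling ratio (Theorem~\ref{th:law}).
\item On topologies of linear growth, which include range-limited platoons with arbitrary leader links, the optimal gain is found up to a constant, with or without sensor noise. With exact sensors, the spacing errors alone obey the same law (Theorem~\ref{th:law}).
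\item All upper bounds come from one linear controller, in which a real-valued bus is used to imitate drag (Theorem~\ref{th:upper}).
\end{enumerate}
The lower bounds allow any controller whose bus words are either continuous in the disturbances or made of $m$ bits. On a chain, one scalar per sample lowers the optimal gain from order $N^{1/2}$ to order $N^{1/4}$, while a bounded gain needs a bus width proportional to $N$.

Several ingredients are borrowed. The finite propagation argument follows \cite{farnam}, and the energy estimate is a sampled version of the passivity argument of \cite{knorn}. The Borsuk--Ulam theorem is used as in nonlinear approximation \cite{devore}. Random rounding of a spectral embedding is familiar from higher-order Cheeger inequalities \cite{lee}, and Chebyshev filters from fast consensus \cite{montijano}. Our covering time is a variant of the burning number \cite{bonato}. A similar balance of radius against global bandwidth appears in hybrid models of distributed computing \cite{chang}.

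Section~\ref{sec:background} sets up the problem and Section~\ref{sec:main} contains the theorems and proofs. Section~\ref{sec:examples} evaluates them on specific topologies, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Notations}

The followers are indexed by $\mathcal{I}_N=\{1,\dots,N\}$ and the leader by $0$. Every $f\in\R^N$ is extended by $f_0=0$. We write $|\cdot|$ for the Euclidean norm or the size of a set. We write $\|\cdot\|$ for the $\mathcal{L}_2$ norm of a signal, the $l_2$ norm of a sequence, or the spectral norm of a matrix. The relation $X\lesssim Y$ means $X\leq CY$, where $C$ depends only on the degree bound $\Delta$ and, where one is assumed, the growth constant $\rho$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

\subsection{Preliminary Definitions and Tools}

\begin{definition}(\textit{$l_2$ weak string stability \cite{knorn}})\label{def:ss}
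A family of platoons with error $\mathbf{e}$ and disturbance $\omega$ is $l_2$ weakly string stable if for every $\epsilon>0$ there is $\delta>0$, independent of $N$, such that $|\mathbf{e}(0)|<\delta$ and $\|\omega\|<\delta$ imply $\sup_{t\geq0}|\mathbf{e}(t)|<\epsilon$.
\end{definition}

We need two classical facts.

\begin{lemma}\label{lem:collision}
Let $\beta$ be defined on the closed unit ball of a Euclidean space of dimension $p>r$. Suppose that $\beta$ is a continuous map into $\R^r$, or any map into $\{0,1\}^r$. Then $\beta(f)=\beta(f')$ for some $f,f'$ with $|f-f'|\geq1/2$.
\end{lemma}
\begin{proof}
In the first case, the Borsuk--Ulam theorem gives a unit vector $f$ with $\beta(f)=\beta(-f)$. In the second, take a maximal $1/2$-separated set. The balls of radius $1/2$ around its points cover the unit ball, so it has at least $2^p>2^r$ points.
\end{proof}

\begin{lemma}(\textit{Dvoretzky--Milman \cite{milman}})\label{lem:milman}
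There is an absolute constant $c_0>0$ with the following property. Let $[\cdot]$ be a norm on a $p$-dimensional Euclidean space such that $[f]\leq|f|$ for all $f$, and whose mean over the unit sphere is at least $2/3$. Then $[f]\geq|f|/3$ on some subspace of dimension at least $c_0p$.
\end{lemma}

\subsection{Problem Formulation}

The leader moves at constant speed. Let $x,v,a\in\R^N$ be the deviations of the followers' positions, velocities and accelerations from their nominal values. We take the third-order model of \cite{song} and regard the cancellation of its known nonlinearities as part of the plant:
\begin{equation}\label{eq:plant}
\dot x=v,\qquad \dot v=a+d_v,\qquad \dot a=u+d_a .
\end{equation}
Here $d_v$ is the mismatched disturbance.

\begin{assumption}\label{ass:graph}
The topology $G$ is a connected undirected graph on $\{0\}\cup\mathcal{I}_N$ with edge set $E$. Each follower has at most $\Delta$ neighbors. The leader may have any number of neighbors, but it does not relay messages.
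\end{assumption}

Orient the edges arbitrarily, and define $B\in\R^{E\times N}$ by $(Bf)_{(i,j)}=f_i-f_j$. Then $\HH=B^\top B$ is the grounded Laplacian, that is, the followers' Laplacian plus the pinning matrix. Its eigenvalues are $0<\lambda_1\leq\dots\leq\lambda_N\leq2\Delta$, with orthonormal eigenvectors $\phi_1,\dots,\phi_N$. We set $\lambda_p=\infty$ for $p>N$.

Distances are measured along paths that do not have the leader as an interior node. For a follower $i$, let $\Nb_T(i)$ be the set of nodes within distance $T$ of $i$, and put
\[
\Vol(T)=\max_{i}|\Nb_T(i)|,\qquad D=\max_{i,\,T\geq1}\frac{|\Nb_{2T}(i)|}{|\Nb_T(i)|}.
\]
We say that $G$ has \emph{linear growth} with constant $\rho$ if $\Vol(T)\leq\rho T$ for all $T\geq1$.

The sampling period does not depend on $N$ and is normalized to one. At $k=0,1,2,\dots$ the sensors return
\[
y(k)=Bx(k)+\sigma n_x(k),\quad y_v(k)=Bv(k)+\sigma n_v(k),
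\]
where $\sigma\in[0,1]$ is the noise level. The error and the disturbance are
\[
\mathbf{e}=(Bx,v,a),\qquad \omega=(d_v,d_a,n_x,n_v),
\]
and $\|\omega\|^2$ is the sum of the four energies.

\begin{assumption}(\textit{controller with bus width $m$})\label{ass:ctrl}
At time $k$, follower $i$ receives the measurements on its own edges, the messages sent by its neighbors at time $k-1$, and a bus word $b(k)$ common to all followers. It also monitors $a_i$ continuously. Its input $u_i(t)$ and its messages, which may have any size, are deterministic causal functions of these data. Its equation for $a_i$ has a unique global solution for any received data. The word $b(k)$ is a function of all other data held by all followers at time $k$, and one of the following holds:
\begin{itemize}
\item \emph{analog bus:} $b(k)\in\R^m$, and in closed loop with $\mathbf{e}(0)=0$, each $b(k)$ depends continuously on $\omega$;
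\item \emph{digital bus:} $b(k)\in\{0,1\}^m$.
\end{itemize}
All laws may depend on the vehicle, on time, and on $G$ and $\sigma$.
\end{assumption}

\begin{remark}
An analog bus needs some regularity, because one real number can encode a whole vector. Even continuous functionals become very powerful if they are selected by discontinuous logic \cite{krieg}. With a digital bus, or with $m=0$, no regularity is assumed, so sliding-mode and event-based laws are included.
\end{remark}

The \emph{optimal gain} is
\[
\gamma(G,m,\sigma)=\inf\ \sup\big\{|\mathbf{e}(t)|:\ t\geq0,\ \mathbf{e}(0)=0,\ \|\omega\|\leq1\big\},
\]
where the infimum is over the controllers of Assumption~\ref{ass:ctrl}. This class is invariant under rescaling of signals, so the energy level $1$ is only a normalization. We define $\gamma_x$ in the same way with $|Bx(t)|$ in place of $|\mathbf{e}(t)|$. We write $m=\infty$ for centralized control, in which all data are shared at once.

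Our objective is to express $\gamma$ through three time scales. The \emph{spectral time} and the \emph{noise time} are
\[
\tau_s=\min\{T\in\mathbb{Z}_{\geq1}:\lambda_{mT+1}\geq T^{-2}\},\quad
\tau_n=\sigma^{1/2}\lambda_1^{-1/4}.
\]
The \emph{covering time} $\tau_c$ is the least integer $T\geq1$ for which there are at most $mT$ followers, called anchors, such that every follower is within distance $T$ of an anchor or of the leader.

\section{Main Results}\label{sec:main}

Assumptions~\ref{ass:graph} and~\ref{ass:ctrl} hold throughout. We first prove lower bounds, then design and analyze a controller, and finally compare the two.

\subsection{Many Slow Modes Imply a Large Gain}

For $f\in\R^N$ and an integer $T\geq1$, the \emph{probe} $f$ of length $T$ is the experiment with $\mathbf{e}(0)=0$, with $d_v=f/\sqrt T$ on $[0,T]$, and with no other disturbance. It has $\|\omega\|=|f|$. Its \emph{transcript} is $(b(0),\dots,b(T-1))$.

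\begin{lemma}\label{lem:local}
Let two probes $f,f'$ of length $T$ have the same transcript. If $f-f'$ is constant on $\Nb_T(i)$, then
\begin{align*}
v_i(T)-v_i'(T)&=T^{1/2}(f_i-f_i'),\\
x_i(T)-x_i'(T)&=\tfrac12T^{3/2}(f_i-f_i').
\end{align*}
\end{lemma}
\begin{proof}
We show by induction on $k\leq T-1$ that each follower $j\in\Nb_{T-1-k}(i)$ receives the same data in both probes up to time $k$. It then has the same $a_j$ on $[0,k+1]$.

At $k=0$ all measurements vanish. For $k\geq1$, the induction hypothesis applies to $j$ and its neighboring followers. They sent the same messages at time $k-1$ and had the same accelerations on $[0,k]$. Their positions and velocities at time $k$ therefore differ between the probes by $ck^2/2$ and $ck$, where $c=(f_i-f_i')/\sqrt T$. If the leader is a neighbor of $j$, then $c=0$. Hence the measurements of $j$ agree, and so does the bus word.

Finally, $a_i=a_i'$ on $[0,T]$, and we integrate \eqref{eq:plant}.
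\end{proof}

Lemma~\ref{lem:local} needs exact constancy, since a controller with unrestricted gains can exploit any gradient, however small. Slow modes are only approximately constant. The next proof flattens them by continuous maps, losing only a constant factor in dimension.

\begin{theorem}\label{th:lower}
There are absolute constants $K\in\mathbb{Z}_{\geq1}$ and $c_1>0$ such that, for every integer $T\geq1$,
\[
\lambda_{KmT+1}\leq\frac{c_1}{T\,\Vol(T)}\quad\Longrightarrow\quad\gamma(G,m,\sigma)\geq\frac{\sqrt T}{48}.
\]
\end{theorem}
\begin{proof}
Fix $J=10^4$, $\eta=1/24$ and $K=\lceil J/c_0\rceil$. Put $p=KmT+1$, $U=\mathrm{span}(\phi_1,\dots,\phi_p)$ and $\varepsilon^2=T\,\Vol(T)\lambda_p\leq c_1$. Choose $c_1$ so small that
\begin{equation}\label{eq:c1}
4\varepsilon+2(8J\varepsilon/\eta)^2\leq2\cdot10^{-4}.
\end{equation}

\emph{1) Oscillations.} Let $\osc_i(f)=\max_{l\in\Nb_T(i)}|f_l-f_i|$. By the Cauchy--Schwarz inequality, $\osc_i(f)^2$ is at most $T$ times the sum of $(Bf)_e^2$ along one path of length at most $T$ from $i$. Every edge has a follower as an endpoint, so it is used by at most $\Vol(T)$ indices $i$. Hence
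\begin{equation}\label{eq:osc}
\textstyle\sum_i\osc_i(f)^2\leq T\,\Vol(T)|Bf|^2 .
\end{equation}
The right side is at most $\varepsilon^2$ on the unit ball of $U$.

Define $s_i=\big(\frac1p\sum_{l\leq p}\phi_l(i)^2\big)^{1/2}$. Then $|s|=1$. The reverse triangle inequality gives $|Bs|^2\leq\frac1p\sum_{l\leq p}|B\phi_l|^2\leq\lambda_p$, so \eqref{eq:osc} yields $\sum_i\osc_i(s)^2\leq\varepsilon^2$. We give a set $A\subseteq\mathcal{I}_N$ the weight $\pi(A)=\sum_{i\in A}s_i^2$.

\emph{2) A subspace of spread-out vectors.} The formula $[f]=\sum_is_i|f_i|$ defines a norm on $U$ with $[f]\leq|f|$. Let $\xi$ be uniform on the unit sphere of $\R^p$, and let $f=\sum_l\xi_l\phi_l$. Then $\mathbb{E}|f_i|=\sqrt p\,s_i\,\mathbb{E}|\xi_1|$, so
\[
\mathbb{E}[f]=\sqrt p\,\mathbb{E}|\xi_1|\geq\sqrt{2/\pi}>2/3 .
\]
By Lemma~\ref{lem:milman}, $[f]\geq|f|/3$ on a subspace $U'\subseteq U$ with $\dim U'>JmT$.

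\emph{3) Flattening $s$.} Let $\vartheta$ be uniform in $[0,1)$. Let $t_i$ be the largest element of $2^{\mathbb{Z}+\vartheta}$ not exceeding $s_i$, with $t_i=0$ if $s_i=0$. Then $s_i/2\leq t_i\leq s_i$.

Suppose that $s_i>0$, and put $z=\osc_i(s)/s_i$. The probability that $t$ is not constant on $\Nb_T(i)$ is at most $4z$. This is trivial for $z\geq1/4$. For $z<1/4$, it holds because the values of $\log_2s$ on $\Nb_T(i)$ lie in an interval of length $\log_2\frac{1+z}{1-z}\leq4z$.

The expected weight of the followers for which constancy fails is thus at most $4\sum_is_i\osc_i(s)\leq4\varepsilon$. Fix $\vartheta$ such that
\[
A_0=\{i:\ s_i>0,\ t\text{ is constant on }\Nb_T(i)\}
\]
has weight at least $1-4\varepsilon$. Since $t_0=0$, the leader is not in $\Nb_T(i)$ for $i\in A_0$.

\emph{4) Staircases.} For $j=1,\dots,J$, consider the grid $\Lambda_j=\eta(\mathbb{Z}+j/J)$. At points at distance at least $\eta/(4J)$ from $\Lambda_j$, let $h_j$ return the midpoint of the grid cell. Interpolate linearly elsewhere. Then $h_j$ is continuous and $|h_j(z)-z|\leq\eta/2$.

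Call $z$ \emph{$j$-safe} if its distance from $\Lambda_j$ is at least $\eta/(2J)$. In that case $h_j$ is constant within distance $\eta/(4J)$ of $z$. Every $z$ is $j$-safe for all but at most one $j$. Define
\[
\Psi_j(f)_i=t_i\,h_j(f_i/t_i),
\]
with value $0$ if $t_i=0$. For $f$ in the unit ball of $U$, we have $|\Psi_j(f)_i-f_i|\leq\eta s_i/2$, and so $|\Psi_j(f)|\leq2$.

\emph{5) Two probes that the bus confuses.} Fix a controller. For $f$ in the unit ball of $U'$, let $\beta(f)$ list the transcripts of the $J$ probes $\Psi_j(f)/2$ of length $T$. This list has $JmT$ entries. Lemma~\ref{lem:collision} gives $f,f'$ with $\beta(f)=\beta(f')$ and $|f-f'|\geq1/2$. In particular, $[f-f']\geq1/6$.

Remove from $A_0$ each $i$ for which $\osc_i(f)$ or $\osc_i(f')$ exceeds $\eta s_i/(8J)$. By \eqref{eq:osc}, this removes weight at most $2(8J\varepsilon/\eta)^2$. Next remove each $i$ for which $f_i/t_i$ or $f_i'/t_i$ is not $j$-safe. By averaging, we can choose $j$ so that this removes weight at most $2/J$. By \eqref{eq:c1}, the remaining set $A$ satisfies $\pi(\mathcal{I}_N\setminus A)\leq4\cdot10^{-4}$.

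For $i\in A$, the ratios $f_l/t_l$ and $f'_l/t_l$ stay within $\eta/(4J)$ of their values at $i$ as $l$ ranges over $\Nb_T(i)$. Hence $g=\Psi_j(f)-\Psi_j(f')$ is constant on $\Nb_T(i)$. Moreover,
\begin{align*}
\Big(\sum_{i\in A}g_i^2\Big)^{1/2}&\geq\sum_{i\in A}s_i|g_i|\\
&\geq[f-f']-|f-f'|\,\pi(\mathcal{I}_N\setminus A)^{1/2}-\eta\\
&\geq\tfrac16-\tfrac1{25}-\tfrac1{24}\geq\tfrac1{12}.
\end{align*}
Apply Lemma~\ref{lem:local} to the probes $\Psi_j(f)/2$ and $\Psi_j(f')/2$. It gives $|v(T)-v'(T)|\geq\sqrt T/24$, so one of the two velocity errors has norm at least $\sqrt T/48$.
\end{proof}

The following bounds hold even under centralized control.

\begin{lemma}\label{lem:central}
For every $m\leq\infty$, we have $\gamma\geq1$, $\gamma_x\geq1/2$ and $\gamma^2\geq\lfloor\tau_n\rfloor/2$.
\end{lemma}
\begin{proof}
Let $f$ be a coordinate vector. The probes $\pm f$ of length one give the same data at time $0$, and hence the same $a$ on $[0,1]$. At time $1$, their velocities differ by $2f$ and their positions by $f$. This proves the first two bounds.

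Now suppose that $T=\lfloor\tau_n\rfloor\geq1$, and put $f=\pm\phi_1/\sqrt{2T}$. Apply $d_v=f$ on $[0,T]$, with $\sigma n_x(k)=-\frac12k^2Bf$ and $\sigma n_v(k)=-kBf$ for $k<T$. Then
\[
\|\omega\|^2=\frac12+\frac{\lambda_1}{2T\sigma^2}\sum_{k<T}\Big(\frac{k^4}4+k^2\Big)\leq\frac12+\frac{\lambda_1T^4}{2\sigma^2}\leq1 .
\]
By induction on $k$, both signs produce the data of the undisturbed platoon before time $T$. The two velocities at time $T$ therefore differ by a vector of norm $\sqrt{2T}$.
\end{proof}

\subsection{Controller Design}

The bus is used only to convert relative quantities into approximate absolute ones.

\begin{definition}(\textit{localizer})
A matrix $L\in\R^{N\times E}$ is a \emph{$T$-round localizer} if $\|I-LB\|\leq1/2$ and the following holds. Whenever each follower knows at time $k$ the entries of $z\in\R^E$ on its own edges, each follower $i$ can obtain $(Lz)_i$ by time $k+T$, using linear operations, neighbor messages and the analog words $b(k+1),\dots,b(k+T)$.
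\end{definition}

A $T$-round localizer is also a $T'$-round localizer for every $T'\geq T$.

\begin{lemma}\label{lem:loc}
(a) There is a $\tau_c$-round localizer. (b) There is a $\lceil\sqrt\Delta\,\tau_s\rceil$-round localizer with $\|L\|\leq\frac32\lambda_1^{-1/2}$.
\end{lemma}
\begin{proof}
(a) For each anchor, the bus carries the signed sum of $z$ along a fixed path from the leader. There are at most $m\tau_c$ such numbers. Meanwhile, by passing partial sums, each follower obtains the signed sum along a shortest path from the nearest node among the anchors and the leader. It then adds that anchor's number, or zero for the leader. For $z=Bf$ the sums telescope, so $LB=I$.

(b) Put $\alpha=\tau_s^{-2}$ and $n=\lceil\sqrt\Delta\,\tau_s\rceil$. With $C_n$ the Chebyshev polynomial of degree $n$, let
\[
P(\lambda)=C_n\Big(\frac{2\Delta+\alpha-2\lambda}{2\Delta-\alpha}\Big)\Big/C_n\Big(\frac{2\Delta+\alpha}{2\Delta-\alpha}\Big).
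\]
Since $C_n(1+z)\geq1+n^2z$ for $z\geq0$, the denominator is at least $2$. Thus $P(0)=1$ and $|P|\leq1/2$ on $[\alpha,2\Delta]$.

Let $\Pi$ be the orthogonal projector onto the eigenvectors with $\lambda_l<\alpha$. There are at most $m\tau_s$ of them. Set
\[
L=\big(I-P(\HH)(I-\Pi)\big)\HH^{-1}B^\top .
\]
Then $I-LB=P(\HH)(I-\Pi)$ and $\|\HH^{-1}B^\top\|=\lambda_1^{-1/2}$, which gives both norm bounds. With the polynomial $R(\lambda)=(1-P(\lambda))/\lambda$, we have
\[
Lz=R(\HH)B^\top z+\sum_{\lambda_l<\alpha}\frac{P(\lambda_l)}{\lambda_l}\,(\phi_l^\top B^\top z)\,\phi_l .
\]
The first term takes $n-1$ rounds of neighbor messages. The numbers $\phi_l^\top B^\top z$ fit on the bus in $\tau_s\leq n$ rounds.
\end{proof}

In both constructions, each bus entry is a sum of terms that individual followers compute locally. We now fix a $T$-round localizer $L$ and build the controller in three steps.

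\paragraph*{\textbf{Step 1} (acceleration loop)}
Let $\theta(s)=12s(1-s)(3-5s)$. It satisfies $\theta(0)=\theta(1)=0$, $\int_0^1\theta(s)ds=1$ and $\int_0^1s\theta(s)ds=0$. Given a command $\mu(k)$, define on $[k,k+1]$ the virtual acceleration and the input
\begin{equation}\label{eq:u}
a^*(t)=\theta(t-k)\mu(k),\qquad u=\dot a^*-(a-a^*).
\end{equation}
The error $\tilde a=a-a^*$ obeys $\dot{\tilde a}=-\tilde a+d_a$, so $\frac{d}{dt}|\tilde a|^2\leq-|\tilde a|^2+|d_a|^2$. With $w=\tilde a+d_v$, this gives
\begin{equation}\label{eq:w}
\sup_t|\tilde a(t)|^2+\|w\|^2\lesssim|a(0)|^2+\|\omega\|^2 .
\end{equation}

Put $\bar v(0)=v(0)$ and $\bar v(k)=x(k)-x(k-1)$ for $k\geq1$. Integrating $\ddot x=a^*+w$ against the hat function $(1-|t-k|)_+$ gives
\begin{equation}\label{eq:vbar}
\bar v(k+1)=\bar v(k)+\mu(k)+\bar w(k),
\end{equation}
where $\bar w(k)=\int_0^\infty(1-|t-k|)_+w(t)dt$. The hat functions have integral at most one and sum to one, so $\|\bar w\|\leq\|w\|$.

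\paragraph*{\textbf{Step 2} (neighbor loop)}
Let $\kappa=1/(2\Delta)$. Follower $i$ keeps a state $q_i$, with $q(0)=0$ and
\begin{align}
q(k+1)-q(k)&=-\tfrac1T\big(q(k+1)+q(k)\big)-\kappa B^\top y(k),\label{eq:q}\\
\mu(k)&=q(k+1)-q(k)+c(k).\label{eq:mu}
\end{align}
The correction $c$ is designed in Step 3. The leak in \eqref{eq:q} would be a true drag force if $q$ were equal to $\bar v$. By \eqref{eq:vbar}, the discrepancy $\nu=\bar v-q$ obeys
\begin{equation}\label{eq:nu}
\nu(k+1)=\nu(k)+c(k)+\bar w(k),\qquad\nu(0)=v(0).
\end{equation}
This equation contains no coupling between vehicles.

\paragraph*{\textbf{Step 3} (bus loop)}
Each follower sends $q_i(k)$ to its neighbors at time $k-1$. At time $k\geq1$, it therefore knows on its own edges the vector
\begin{align*}
\tilde y(k)&=y(k)-y(k-1)-Bq(k)\\
&=B\nu(k)+\sigma\big(n_x(k)-n_x(k-1)\big).
\end{align*}
Divide time into epochs of $3T$ samples, starting at $k_j=3jT$. In the first third of epoch $j$, the followers form the average
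\[
z_j=\sum_{l=1}^T\alpha_l\,\tilde y(k_j+l),\qquad\alpha_l=\frac{6l(T+1-l)}{T(T+1)(T+2)}.
\]
In the second third they compute $Lz_j$. In the last third they apply
\begin{equation}\label{eq:c}
c(k)=-\tfrac1TLz_j,\qquad k_j+2T\leq k<k_{j+1}.
\end{equation}
At all other times $c(k)=0$. The resulting controller is linear and periodic, and it satisfies Assumption~\ref{ass:ctrl} with an analog bus.

\subsection{Stability Analysis}

\begin{theorem}\label{th:upper}
For any $T$-round localizer $L$, the controller \eqref{eq:u}, \eqref{eq:q}, \eqref{eq:mu}, \eqref{eq:c} satisfies, for all $t\geq0$,
\[
|\mathbf{e}(t)|^2+|u(t)|^2\lesssim T|\mathbf{e}(0)|^2+\Big(T+\frac{\sigma^2\|L\|^2}{T^3}\Big)\|\omega\|^2 .
\]
Moreover, $\mathbf{e}(t)\to0$ whenever $\|\omega\|<\infty$.
\end{theorem}
\begin{proof}
Denote the right side by $Q$. We use one Lyapunov function for the bus loop and one for the neighbor loop.

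\emph{1) Bus loop.} Let $V_j=|\nu(k_j)|$, and let $\Omega_j$ be the sum of $|\bar w(k)|$ over epoch $j$. Then $\sum_j\Omega_j^2\leq3T\|w\|^2$. The weights $\alpha_l$ are nonnegative and sum to one, and $c$ vanishes in the first third of an epoch. Hence
\[
z_j=B\big(\nu(k_j)+\zeta_j\big)+\sigma\bar n_j,\qquad|\zeta_j|\leq\Omega_j,
\]
where $\bar n_j=\sum_{l=0}^T(\alpha_l-\alpha_{l+1})n_x(k_j+l)$ and $\alpha_0=\alpha_{T+1}=0$. Since $|\alpha_l-\alpha_{l+1}|\leq6/(T+1)^2$, we have $\sum_j|\bar n_j|^2\leq36T^{-3}\|n_x\|^2$.

Put $r_j=3\Omega_j+\sigma\|L\||\bar n_j|$. Summing \eqref{eq:nu} over epoch $j$, and using $\|I-LB\|\leq1/2$, gives
\[
V_{j+1}\leq\tfrac12V_j+r_j,\qquad|Lz_j|\leq\tfrac32V_j+r_j .
\]
With \eqref{eq:w}, it follows that $\sum_j(V_j^2+r_j^2)\lesssim Q$. During epoch $j$, both $|\nu(k)|$ and $T|c(k)|$ are at most $3V_j+2r_j$. Therefore
\begin{equation}\label{eq:nuc}
\|\nu\|^2+T^2\|c\|^2\lesssim TQ .
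\end{equation}

\emph{2) Neighbor loop.} Write $S(k)=\bar v(k+1)+\bar v(k)$. Substituting $q=\bar v-\nu$ in \eqref{eq:vbar}--\eqref{eq:mu} gives
\begin{equation}\label{eq:wave}
\bar v(k+1)-\bar v(k)=-\tfrac1TS(k)-\kappa\HH x(k)+g(k),
\end{equation}
where
\[
g(k)=\frac{\nu(k+1)+\nu(k)}T+c(k)+\bar w(k)-\kappa\sigma B^\top n_x(k).
\]
By \eqref{eq:w}, \eqref{eq:nuc} and $\sigma\leq1$, we have $T\|g\|^2\lesssim Q$. Define
\[
W(k)=|\bar v(k)|^2+\kappa\,x(k)^\top\HH\big(x(k)-\bar v(k)\big).
\]
Since $\kappa\|\HH\|\leq1$, $W$ lies between $1/2$ and $3/2$ times $|\bar v|^2+\kappa|Bx|^2$. Taking the inner product of \eqref{eq:wave} with $S(k)$ gives
\[
W(k+1)-W(k)=-\tfrac1T|S(k)|^2+g(k)^\top S(k)\leq\tfrac T4|g(k)|^2 .
\]
Summing over $k$ yields $|\bar v(k)|^2+|Bx(k)|^2\lesssim Q$.

\emph{3) Between samples.} For $k\geq1$, the identity $\int_0^1s\theta(s)ds=0$ gives $v(k)=\bar v(k)+\int_0^1s\,w(k-1+s)ds$. Also $\mu(k)=\bar v(k+1)-\bar v(k)-\bar w(k)$. Thus, for $t\in[k,k+1)$,
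\begin{align}
|\mathbf{e}(t)|+|u(t)|\lesssim{}&|Bx(k)|+|\bar v(k)|+|\bar v(k+1)|\nonumber\\
&+|\tilde a(t)|+\|w\,\mathbf{1}_{[k-1,k+1]}\|.\label{eq:inter}
\end{align}
This proves the bound.

\emph{4) Convergence.} On an eigenvector with eigenvalue $\lambda$, the recursion \eqref{eq:wave} has characteristic polynomial
\[
(1+\tfrac1T)z^2-(2-\kappa\lambda)z+(1-\tfrac1T).
\]
It is positive at $z=\pm1$, and the product of its roots lies in $[0,1)$. Both roots are therefore inside the unit circle. Since $g(k)\to0$, we get $x(k)\to0$ and $\bar v(k)\to0$. The last two terms of \eqref{eq:inter} also tend to zero.
\end{proof}

\subsection{The Required Bus Width and the Optimal Gain}

\begin{theorem}\label{th:iff}
Let $\sigma=0$. Consider topologies $G_N$ with a common degree bound $\Delta$, and integers $m_N\geq0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some controllers with bus widths $m_N$ make the family $l_2$ weakly string stable.
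\item[(b)] There is an integer $C\geq1$ such that $\lambda_{Cm_N+1}(G_N)\geq1/C$ for all $N$.
\item[(c)] There are linear periodic controllers with analog buses of widths $m_N$, and a constant $C'$ independent of $N$, such that
\[
|\mathbf{e}(t)|+|u(t)|\leq C'\big(|\mathbf{e}(0)|+\|\omega\|\big)
\]
for all $t\geq0$, and $\mathbf{e}(t)\to0$ whenever $\|\omega\|<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
If (b) holds, then $\tau_s\leq C$, and (c) follows from Lemma~\ref{lem:loc}(b) and Theorem~\ref{th:upper}. Clearly (c) implies (a).

Assume (a), and let $\delta$ correspond to $\epsilon=1$ in Definition~\ref{def:ss}. Rescaling gives $\gamma(G_N,m_N,0)\leq2/\delta$. Fix an integer $T$ with $\sqrt T/48>2/\delta$. Since $\Vol(T)\leq(\Delta+1)^T$, Theorem~\ref{th:lower} forces
\[
\lambda_{KTm_N+1}(G_N)>\frac{c_1}{T(\Delta+1)^T}\quad\text{for all }N.
\]
This gives (b) for any integer $C\geq\max\{KT,\,T(\Delta+1)^T/c_1\}$.
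\end{proof}

When condition (b) fails, the next theorem describes how fast the gain grows.

\begin{theorem}\label{th:law}
Let $m\geq0$ be an integer and $\sigma\in[0,1]$.
\begin{enumerate}
\item[(i)] On every topology,
\[
\gamma(G,m,\sigma)^2\lesssim\tau_s+\tau_n,\qquad\gamma(G,\infty,\sigma)^2\asymp1+\tau_n .
\]
\item[(ii)] On every topology,
\[
\frac{\tau_c}{1+\log_2D}\lesssim\gamma(G,m,0)^2\lesssim\tau_c .
\]
\item[(iii)] If $G$ has linear growth, then $\tau_s\asymp\tau_c$ and
\[
\gamma(G,m,\sigma)^2\asymp\tau_c+\tau_n,\qquad\gamma_x(G,m,0)^2\asymp\tau_c .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Theorem~\ref{th:upper} to the localizer of Lemma~\ref{lem:loc}(b), with $T=\max\{\lceil\sqrt\Delta\,\tau_s\rceil,\lceil\tau_n\rceil\}$. Then $\sigma^2\|L\|^2\leq\frac94T^4$, which gives the first bound. For $m\geq N$ we have $\tau_s=1$. Together with Lemma~\ref{lem:central}, this gives the second.

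(ii) The upper bound follows from Lemma~\ref{lem:loc}(a) and Theorem~\ref{th:upper}. Each lower bound below uses an integer probe length $T$. We assume $T\geq1$, since otherwise the claimed bound follows from $\gamma\geq1$ or $\gamma_x\geq1/2$.

Take a maximal set of followers $i_1,\dots,i_M$ at distance more than $\tau_c-1$ from each other and from the leader. Every follower is within distance $\tau_c-1$ of one of them or of the leader. By the minimality of $\tau_c$, we have $M>m(\tau_c-1)$. With $r=\lfloor(\tau_c-1)/2\rfloor$, the balls $\Nb_r(i_l)$ are disjoint and do not contain the leader.

Let $\ell=1+\lfloor\log_2D\rfloor$ and $T=\lfloor r/(2\ell)\rfloor$. As the radius grows from $\ell T$ to $2\ell T$ in $\ell$ steps of size $T$, a ball grows by a factor less than $2^\ell$. So for each $l$ there is $R_l\leq r-T$ with
\[
|\Nb_{R_l+T}(i_l)|\leq2|\Nb_{R_l}(i_l)| .
\]
The indicators of the balls $\Nb_{R_l+T}(i_l)$ span a space of dimension $M>mT$. By Lemma~\ref{lem:collision}, its unit ball contains two probes $f,f'$ of length $T$ with equal transcripts and $|f-f'|\geq1/2$. Lemma~\ref{lem:local} applies at every node of the inner balls $\Nb_{R_l}(i_l)$, and these carry at least half of $|f-f'|^2$. Hence $|v(T)-v'(T)|^2\geq T/8$, and $\gamma^2\geq T/32$.

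(iii) Keep $i_1,\dots,i_M$ and $r$, and let $T=\lfloor(r-1)/3\rfloor$. Apply Lemma~\ref{lem:collision} to the span of the indicators of the balls $\Nb_T(i_l)$. We obtain probes $f,f'$ with equal transcripts, whose difference equals some $c_l$ on $\Nb_T(i_l)$ and vanishes elsewhere. Linear growth gives $\rho T\sum_lc_l^2\geq1/4$.

Let $j_l$ be the node at distance $2T+1$ from $i_l$ on a shortest path to the leader. The ball $\Nb_T(j_l)$ lies in $\Nb_r(i_l)\setminus\Nb_T(i_l)$, where $f-f'$ vanishes. By Lemma~\ref{lem:local}, $x(T)-x'(T)$ equals $T^{3/2}c_l/2$ at $i_l$ and zero at $j_l$. The paths from $i_l$ to $j_l$ are disjoint, so
\[
|B(x(T)-x'(T))|^2\geq\sum_l\frac{T^3c_l^2}{4(2T+1)}\geq\frac T{48\rho}.
\]
With (ii), this gives $\tau_c\lesssim\gamma_x(G,m,0)^2\leq\gamma(G,m,0)^2\lesssim\tau_c$.

Next let $c_2=\min\{1/K,\sqrt{c_1/\rho}\}$ and $T=\lfloor c_2(\tau_s-1)\rfloor$. By the minimality of $\tau_s$,
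\[
\lambda_{KmT+1}\leq\lambda_{m(\tau_s-1)+1}<\frac1{(\tau_s-1)^2}\leq\frac{c_1}{\rho T^2}.
\]
Theorem~\ref{th:lower} gives $\gamma^2\gtrsim\tau_s$. With (i) and Lemma~\ref{lem:central}, we obtain $\gamma^2\asymp\tau_s+\tau_n$. Setting $\sigma=0$ shows that $\tau_s\asymp\tau_c$.
\end{proof}

\begin{remark}
Exact sensors are essential in Theorem~\ref{th:iff}. For a fixed $\sigma>0$, Lemma~\ref{lem:central} shows that even centralized control is string unstable if $\lambda_1\to0$. The natural goal is then to match centralized performance. By Theorem~\ref{th:law}, a bus does so up to a constant when $\tau_s\lesssim1+\tau_n$, and under linear growth only then.
\end{remark}

\section{Examples}\label{sec:examples}

We begin with the two topologies simulated in \cite{song}.

\emph{Bidirectional-leader topology.} Here $\lambda_1\geq1$, so $\gamma\asymp1$ for all $m$ and $\sigma$. No centralized signal is needed.

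\emph{Bidirectional topology.} For the chain $0,1,\dots,N$, we have $\Vol(T)\leq3T$ and
\[
\lambda_p=4\sin^2\frac{(2p-1)\pi}{4N+2}\asymp\frac{p^2}{N^2},\qquad p\leq N.
\]
Hence $\tau_n\asymp\sqrt{\sigma N}$. Also $\tau_s\asymp N$ for $m=0$, and $\tau_s\asymp1+\sqrt{N/m}$ for $m\geq1$. Theorem~\ref{th:law} gives Table~\ref{tab:chain}. With exact sensors, string stability is achievable exactly when $m_N/N$ stays bounded away from zero for large $N$. With noisy sensors, the width $\lceil1/\sigma\rceil$ attains the centralized order for every $N$.

\begin{table}[h]
\caption{Order of the optimal gain $\gamma$ on a chain.}
\label{tab:chain}
\centering
\begin{tabular}{|l|c|c|}
\hline
Bus & $\sigma=0$ & $0<\sigma\leq1$\\ \hline
None & $N^{1/2}$ & $N^{1/2}$\\
Width $m\geq1$ & $1+(N/m)^{1/4}$ & $1+(N/m)^{1/4}+(\sigma N)^{1/4}$\\
Centralized & $1$ & $1+(\sigma N)^{1/4}$\\ \hline
\end{tabular}
\end{table}

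On the chain, no coordinator is needed. Let $n=\lceil\sqrt{N/m}\rceil$ and make every $n$th vehicle an anchor. Running sums are passed backward for $n$ rounds. The anchors then take turns posting the sums over their own segments. This computes $L=B^{-1}$ in $2n$ rounds, with $\|L\|=\lambda_1^{-1/2}$. Taking $T=\max\{2n,\lceil\tau_n\rceil\}$ attains the order in the table. Each vehicle needs only its index and the numbers $m$, $n$ and $T$.

\begin{remark}
The global signals of \cite{song} are norms, and the rest of that controller is odd in the errors. In any sampled implementation with our information pattern that keeps this symmetry, the probes $f$ and $-f$ have the same transcript. The proof of Theorem~\ref{th:law}(iii) then applies as for $m=0$, with no continuity assumption. On the chain, the worst-case spacing error at unit energy is therefore at least of order $N^{1/2}$, however many norms are shared. One signed scalar per sample achieves $N^{1/4}$.
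\end{remark}

The remaining examples have $\sigma=0$.

\emph{Periodic leader links.} Suppose that every $\ell$th vehicle of the chain, $\ell\leq N$, is also linked to the leader. For $m\geq1$, we get $\gamma^2\asymp1+\min\{\ell,\sqrt{N/m}\}$. A bus of width $m\leq N$ is thus worth about $\sqrt{Nm}$ evenly spaced leader links.

\emph{Lattice formations.} On a cubic grid of fixed dimension $d$ with one leader link, $D$ is bounded. For $m\geq1$, Theorem~\ref{th:law}(ii) gives $\gamma^2\asymp1+(N/m)^{1/(d+1)}$.

\emph{Expanders with one leader link.} Let the followers form a bounded-degree expander. The constant test vector gives $\lambda_1\leq1/N$, while $\lambda_2$ is at least the spectral gap of the expander. By Theorem~\ref{th:iff}, string stability is impossible without a bus and possible with $m=1$. For $m=1$ we also have $\tau_c\gtrsim\log N$, so the logarithm in Theorem~\ref{th:law}(ii) cannot be removed.

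\section{Conclusion}\label{sec:conclusion}

For sampled-data platoons with exact relative measurements on undirected bounded-degree topologies, the bus width needed for $l_2$ weak string stability is the number of slow modes, up to constants. Under linear growth we also found the optimal gain, up to a constant, for every bus width and every noise level $\sigma\leq1$. There, nonlinear and adaptive laws improve on a linear periodic law by at most a constant factor. Our lower bounds hold for analog and digital buses, whereas the matching controller uses an analog one. A matching design for a digital bus remains open, as does a formula for the gain that is accurate to a constant factor on every topology.

\end{document}
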